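\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\PP}{\mathcal{P}(p)}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Convexification of Tyler's Moment Equations\\ under Every Convex Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an elliptical shape matrix that lies in a known convex set. The COCA estimator of Soloveychik and Wiesel is a semidefinite relaxation of a Generalized Method of Moments program. They proved it tight in the absence of structure, but only asymptotically so in its presence. We show that a change of norm closes the gap. For an explicit family of norms built from Tyler's estimator, the relaxation is exact for every convex structure and every sample of size $n>p$ in general position. We find the exact threshold within this family, and prove that no weighted Frobenius norm has this property. With a suitable norm of the family COCA is also asymptotically efficient, which answers a question left open by its authors. After a change of normalization, it attains the Cram\'er--Rao bound for linear structures of any dimension whenever $p/n\to0$, with no assumption on moments or on the condition number.
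\end{abstract}

\section{Introduction}
Two kinds of prior knowledge often meet in covariance estimation. The data are heavy tailed, which suggests an elliptical model and Tyler's estimator \cite{tyler}. The covariance is also structured, for example Toeplitz or banded, which suggests a convex constraint. The two are hard to combine, because Tyler's negative log-likelihood is not convex in the matrix.

Soloveychik and Wiesel \cite{sw1} proposed to minimize a norm of the residual of Tyler's equation over the structure set. This is an instance of the Generalized Method of Moments (GMM). They relaxed it to a semidefinite program, called COCA, and asked how much is lost by relaxing. Their answer has two parts: without structure COCA returns Tyler's estimator, and with structure it is consistent as $n\to\infty$. The journal version \cite{sw2} states the efficiency of constrained COCA as an open question. Its authors did not expect efficiency, but suggested that a data-dependent norm might come close.

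Later work followed other routes. Majorization-minimization finds stationary points of the constrained likelihood \cite{sun}. Two-step covariance matching is efficient in fixed dimension \cite{rcomet,sesame}. Sharp finite sample bounds are now available for Tyler's estimator without structure \cite{fm,lr}. To our knowledge, neither finite sample tightness of structured COCA nor an efficiency theorem for general structured shape matrices in growing dimension has appeared.

This paper provides both. First, we extend the finite sample tightness theorem of \cite{sw1} from the unstructured case to all convex structures. The constraints of COCA are kept, and only the norm is chosen differently. With this norm the GMM objective is itself convex. Second, we show that such a choice is forced: a norm that is tight for all structures must be non-differentiable on a subspace determined by Tyler's estimator. Third, we prove a finite sample error bound and a first order expansion for every convex structure, starting from $n$ of order $p$. They give efficiency for linear structures whenever $p/n\to0$. No choice of norm achieves this for all linear structures under the weaker condition that $n/p$ exceeds a large constant.

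Section 2 sets up the problem and Section 3 reviews the available methods. Section 4 defines the norms and contains the main results. Section 5 treats examples, and Section 6 discusses limitations. The probabilistic proofs are in the Appendix.

All matrices are real, and $\PP$ is the cone of positive semidefinite $p\times p$ matrices, $p\ge2$. For symmetric $X,Y$ we write $\ip XY=\Tr(XY)$ and $X^\circ=X-(\Tr X/p)I$. The nuclear, Frobenius and spectral norms are $\|X\|_1$, $\|X\|_F$ and $\|X\|_2$. The matrix $\Gamma$ is a standard Gaussian vector in the Euclidean space of symmetric matrices. The letters $K,c$ denote positive absolute constants that may change from line to line.

\section{Problem Formulation}
We observe
\[
x_i=\rho_i\Sigma^{1/2}u_i,\qquad i=1,\dots,n,
\]
where the $u_i$ are independent and uniform on the unit sphere of $\mathbb R^p$, the radii $\rho_i>0$ are arbitrary, and $\Sigma\succ0$. Almost surely the sample is in \emph{general position}: any $p$ or fewer of its vectors are linearly independent.

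The shape matrix $\Sigma$ is identifiable only up to scale. As in \cite{sw1}, a closed convex set $\cS\subset\PP$ is given, and
\[
\Sigma\in\cS_1=\{C\in\cS:\Tr C=1\}.
\]
Let $\mathcal K=\{sC:s\ge0,\ C\in\cS_1\}$. We call the structure \emph{linear of dimension $k\ge1$} if $\cS_1$ is the intersection of $\PP$ with a $k$-dimensional affine space of trace one matrices.

We measure errors in a scale free and affine invariant way. The whitened model and the whitened version of an estimate $\hat C$ are
\[
\cW=\{C:\Tr C=p,\ \Sigma^{1/2}C\Sigma^{1/2}\in\mathcal K\},\qquad
\hat C_w=\frac{p\,\Sigma^{-1/2}\hat C\Sigma^{-1/2}}{\Tr(\Sigma^{-1}\hat C)} .
\]
The set $\cW$ is compact and convex, and it contains $I$. The error matrix is $\cE=(\log\hat C_w)^\circ$, so $\|\cE\|_F$ is the usual Riemannian distance between the shapes $\hat C$ and $\Sigma$. We also use the symmetrized Stein loss
\[
D(C)=\Tr\phi(C),\qquad \phi(s)=s+s^{-1}-2=(s-1)^2/s,
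\]
with $D(C)=\infty$ for singular $C$. It satisfies $D(C^{-1})=D(C)$ and
\begin{equation}\label{Dfacts}
\|\log C\|_F^2\le D(C),\qquad \|C-I\|_F\le\sqrt{D(C)}+D(C),\qquad \|C-I\|_1\le\sqrt{D(C)\Tr C}.
\end{equation}
These follow, in order, from $\log^2s\le\phi(s)$, from $D(C)\ge\|C-I\|_F^2/(1+\|C-I\|_F)$, and from the Cauchy--Schwarz inequality.

The benchmark is the Cram\'er--Rao bound (CRB) for the directions of the samples, as in \cite{sw2}. Put
\[
\alpha=\frac p{p+2},\qquad G=\frac pn\sum_{i=1}^nu_iu_i^T-I .
\]
Under the shape $C$, a direction has density proportional to $(\det C)^{-1/2}(u^TC^{-1}u)^{-p/2}$. Hence the score at $I$ along a traceless $\Delta$ is $\frac n2\ip G\Delta$. The fourth moments of the sphere give
\begin{equation}\label{var}
\E\,(p\,u_i^T\Delta u_i)^2=2\alpha\|\Delta\|_F^2 .
\end{equation}
For a linear structure, $\cW=(I+L)\cap\PP$ for a $k$-dimensional space $L$ of traceless matrices. The CRB is then $2/(\alpha n)$ times the identity on $L$, with trace $2k/(\alpha n)$. If $P_L$ is the orthogonal projection onto $L$, then $P_LG/\alpha$ has mean zero and exactly this covariance. We say that an estimator \emph{attains the CRB} if
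\[
\|\cE-P_LG/\alpha\|_F^2=o_P(k/n).
\]

\section{Existing Solutions}
\subsection{Tyler's estimator}
For $x\neq0$ and $C\in\PP$ let
\begin{equation}\label{h}
h_x(C)=\inf\{y^TCy:y^Tx=1\}=\max\{d:C\succeq d\,xx^T\}.
\end{equation}
This function of $C$ is concave and homogeneous of degree one. For $C\succ0$ it equals $1/(x^TC^{-1}x)$, and the infimum is attained only at a multiple of $C^{-1}x$. The residual of Tyler's equation is
\[
R(C)=C-\frac pn\sum_{i=1}^nh_{x_i}(C)\,x_ix_i^T .
\]
For $n>p$ vectors in general position, $R(T)=0$ has a solution $T\succ0$, unique up to scale \cite{tyler,kt}. This is Tyler's estimator. D\"umbgen \cite{dumbgen} obtained its linear expansion when $p/n\to0$. Lau and Ramachandran \cite{lr}, improving on Franks and Moitra \cite{fm}, proved that its relative spectral error is of order $\sqrt{p/n}$. The estimator makes no use of $\cS$.

\subsection{GMM and COCA}
Fix a seminorm and a nonempty compact convex set $\cC\subset\PP$; in \cite{sw1}, $\cC=\cS_1$. The GMM program is
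\begin{equation}\label{gmm}
\min_{C\in\cC}\|R(C)\|,
\end{equation}
and COCA is its convex relaxation
\begin{equation}\label{coca}
\min_{C\in\cC,\ d\in\mathbb R^n}\Big\|C-\frac1n\sum_{i=1}^nd_ix_ix_i^T\Big\|
\quad\text{subject to}\quad C\succeq\frac{d_i}p\,x_ix_i^T,\quad d_i\ge0 .
\end{equation}
By \eqref{h}, the constraints say $0\le d_i\le p\,h_{x_i}(C)$. Setting every $d_i$ to its upper bound gives \eqref{gmm}. For any norm and $n>p$, unstructured COCA equals Tyler's estimator, and structured COCA is consistent for fixed $p$ \cite[Theorems 1 and 2]{sw2}.

\subsection{Likelihood and two-step methods}
The algorithm of Sun, Babu and Palomar \cite{sun} handles general convex structures, but does not certify a global optimum. M\'eriaux et al.\ \cite{rcomet,sesame} fit the structure to an unstructured robust estimate by weighted least squares, following the covariance matching method of \cite{comet}. Their efficiency results hold for fixed $p$. In Gaussian models, the dual likelihood \cite{stz} and the symmetrized Stein loss \cite{az} are known convex substitutes for the likelihood. The latter will appear below as an approximation of our objective.

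\section{COCA with a Tyler-Weighted Norm}
\subsection{Tightness}
Call a seminorm \emph{universally tight} for a sample if \eqref{gmm} and \eqref{coca} have the same optimal value for every nonempty compact convex $\cC\subset\PP$.

Lowering a weight $d_i$ adds a positive semidefinite matrix to the residual. We therefore look for a norm that cannot decrease under such an addition. Let
\[
\tilde X=T^{-1/2}XT^{-1/2},\qquad v_i=T^{-1/2}x_i/|T^{-1/2}x_i| .
\]
For any seminorm $N$ on the traceless symmetric matrices, define
\begin{equation}\label{norm}
\|X\|_{T,N}=|\Tr\tilde X|+N(\tilde X^\circ),\qquad \gamma=\max_i N(v_iv_i^T-I/p).
\end{equation}
If $N$ is a norm, so is $\|\cdot\|_{T,N}$. The Frobenius norm gives $\gamma=\sqrt{1-1/p}$, the spectral norm gives $\gamma=1-1/p$, and $N=0$ gives $\gamma=0$. The trace term acts as an exact penalty in the classical sense \cite{hm}. It can do so because Tyler's equation forces
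\[
J(C)=\Tr\big(T^{-1}R(C)\big)
\]
to be nonnegative on all of $\PP$.

\begin{theorem}\label{tight}
Let $x_1,\dots,x_n$ be any vectors in general position, with $n>p$.
\begin{itemize}
\item[(a)] The seminorm $\|\cdot\|_{T,N}$ is universally tight if and only if $\gamma\le1$. In that case $C\mapsto\|R(C)\|_{T,N}$ is convex on $\PP$, and for every $\cC$ the programs \eqref{gmm} and \eqref{coca} have the same optimal matrices.
\item[(b)] If $\gamma<1$, every solution of \eqref{coca} satisfies $d_i=p\,h_{x_i}(C)$ for all $i$. If also $\cC$ lies in a hyperplane that misses the origin, then a positive definite optimal matrix is the only optimal matrix.
\end{itemize}
\end{theorem}

\begin{proof}
Both programs are unchanged by passing to the coordinates $\tilde X$, and rescaling $x_i$ only rescales $d_i$. So we may assume that $T=I$ and $x_i=v_i$. Tyler's equation becomes $\frac pn\sum_iv_iv_i^T=I$. We will use twice that a matrix with $p+1$ eigenvectors in general position is scalar. To see this, expand one of them in the basis formed by the others; all its coefficients are nonzero.

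\emph{Sufficiency.} Taking $y=v_i$ in \eqref{h} gives $h_{v_i}(C)\le v_i^TCv_i$. Therefore
\begin{equation}\label{Jpos}
J(C)=\Tr R(C)=\frac pn\sum_i\big(v_i^TCv_i-h_{v_i}(C)\big)\ge0 .
\end{equation}
For fixed $C$, the matrices inside the norm in \eqref{coca} are exactly
\[
X=R(C)+\sum_is_iv_iv_i^T,\qquad 0\le s_i\le\tfrac pn\,h_{v_i}(C).
\]
By \eqref{Jpos} and the triangle inequality, for every $\lambda\ge\gamma$,
\begin{equation}\label{pen}
\lambda|\Tr X|+N(X^\circ)\ \ge\ \lambda J(C)+N(R(C)^\circ)+(\lambda-\gamma)\sum_is_i .
\end{equation}
So the minimum of the left side over $d$ is attained at $s=0$, and equals $\Psi_\lambda(C)=\lambda J(C)+N(R(C)^\circ)$. This is a partial minimum of a jointly convex function over a convex set, so $\Psi_\lambda$ is convex. When $\gamma\le1$, the choice $\lambda=1$ proves tightness and the other assertions in (a). When $\gamma<1$ it forces $s=0$, which is the first assertion in (b).

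\emph{Uniqueness.} Suppose $C_0\succ0$ and $C_1\ne C_0$ are optimal. Replacing $C_1$ by the midpoint, we may assume $C_1\succ0$. The objective $\Psi_\gamma+(1-\gamma)J$ is constant on the segment $[C_0,C_1]$. Since $\Psi_\gamma$ and each term of \eqref{Jpos} are convex, every $h_{v_i}$ is affine on this segment. The vector $y$ attaining \eqref{h} at the midpoint must then attain it at both ends. Thus $C_0^{-1}v_i$ and $C_1^{-1}v_i$ are parallel, and every $v_i$ is an eigenvector of $C_1C_0^{-1}$. So $C_1$ is a multiple of $C_0$, which the assumption on $\cC$ excludes.

\emph{Necessity.} Let $\|\cdot\|$ be any universally tight seminorm. As $\eta\to0$,
\[
R(I+\eta\Delta)=\eta\,\mathcal L\Delta+O(\eta^2),\qquad
\mathcal L\Delta=\Delta-\frac pn\sum_i(v_i^T\Delta v_i)\,v_iv_i^T .
\]
The operator $\mathcal L$ is self-adjoint, $\mathcal LI=0$, and
\[
\ip{\mathcal L\Delta}\Delta=\frac pn\sum_i\big(|\Delta v_i|^2-(v_i^T\Delta v_i)^2\big).
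\]
This vanishes only if every $v_i$ is an eigenvector of $\Delta$. So the kernel of $\mathcal L$ consists of the scalar matrices, and its range is the space of traceless matrices.

Take a traceless $X=\mathcal L\Delta$ and $s\ge0$. For small $\eta>0$, tightness on $\cC=\{I+\eta\Delta\}$ gives $\|R(I+\eta\Delta)+\eta s\,v_iv_i^T\|\ge\|R(I+\eta\Delta)\|$. Divide by $\eta$ and let $\eta\to0$. Applying the result to both $X$ and $-X$, we get
\begin{equation}\label{orth}
\|X+s\,v_iv_i^T\|\ge\|X\|\qquad\text{for all traceless $X$, all $s\in\mathbb R$ and all $i$.}
\end{equation}
For the seminorm \eqref{norm}, the choice $X=I/p-v_iv_i^T$, $s=1$ gives $1\ge N(v_iv_i^T-I/p)$.
\end{proof}

Without structure, a multiple of $T$ is feasible and has value zero, so part (b) returns Tyler's estimator as in \cite{sw1}. The next theorem shows that the kink of \eqref{norm}, and its dependence on $T$, cannot be avoided.

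\begin{theorem}\label{converse}
Let the sample be in general position.
\begin{itemize}
\item[(a)] If $n>p$, a universally tight norm is non-differentiable at every $X\in\operatorname{span}\{x_ix_i^T\}$ with $\Tr(T^{-1}X)=0$. In particular, no norm induced by an inner product is universally tight, however it is chosen from the data.
\item[(b)] If $n\ge p(p+1)/2$, a norm that does not depend on the data is almost surely not universally tight.
\item[(c)] If $n<p$, no norm is universally tight.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Use the coordinates of the previous proof. Suppose the norm has gradient $Y$ at such an $X\ne0$. By \eqref{orth}, $\ip Y{v_iv_i^T}=0$ for every $i$, so $\ip YX=0$. But homogeneity gives $\ip YX=\|X\|>0$. An inner product norm is differentiable at the nonzero matrix $v_1v_1^T-v_2v_2^T$, which proves the second assertion.

(b) Let $m=p(p+1)/2$. Almost surely the $x_ix_i^T$ span all symmetric matrices. By (a), tightness then requires non-differentiability on the whole hyperplane $\{\Tr(T^{-1}X)=0\}$. The non-differentiability set of a convex function on $\mathbb R^m$ has $\sigma$-finite $(m-1)$-dimensional Hausdorff measure \cite{ak}. Hence it contains at most countably many hyperplanes. It remains to check that the whitened estimator $T_w$ has no atoms. Its law is invariant under orthogonal conjugation, and a non-scalar matrix has an infinite orbit, so the only possible atom is $I$. The event $T_w=I$ means $G=0$. This determines $\pm u_n$ from the other samples and has probability zero.

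(c) For $C=x_1x_1^T$ we have $R(C)=(1-p/n)C\ne0$. The weights $d_1=n$, $d_2=\dots=d_n=0$ are feasible and give the value zero.
\end{proof}

\subsection{Accuracy and efficiency}
We now fix the estimator. Let $\hat C$ solve \eqref{coca} with the seminorm \eqref{norm}, where
\begin{equation}\label{choice}
N=\kappa\|\cdot\|_F,\quad 0\le\kappa\le n^{-2},\qquad \cC=\cC_T=\{C\in\mathcal K:\Tr(T^{-1}C)=p\}.
\end{equation}
Dividing $\hat C$ by its trace gives an estimate in $\cS_1$. Any $\kappa>0$ gives a norm, as required in \cite{sw1}. The simplest choice is $\kappa=0$, for which the program has a linear objective:
\[
\max_{C\in\cC_T,\ d}\ \sum_{i=1}^nd_i\,x_i^TT^{-1}x_i
\quad\text{subject to}\quad C\succeq\frac{d_i}p\,x_ix_i^T,\quad d_i\ge0 .
\]
On $\cC_T$, the matrix $T^{-1/2}R(C)T^{-1/2}$ is a difference of two positive semidefinite matrices of trace at most $p$. Its Frobenius norm is therefore at most $2p$, and Theorem \ref{tight} gives
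\begin{equation}\label{near}
J(\hat C)\le\min_{\cC_T}J+2p/n^2 .
\end{equation}

As in constrained least squares \cite{chatterjee}, we measure the size of the structure by a local Gaussian width,
\[
\omega(r)=\E\sup\{\ip\Gamma{C-I}:C\in\cW,\ D(C)\le r^2\}.
\]
Let $\Delta_*$ be the Frobenius projection of $G/\alpha$ onto $\cW-I$, and let $\nu=\|\Delta_*\|_2$. Thus $\Delta_*$ is a constrained Fisher scoring step started at the unknown truth.

\begin{theorem}\label{finite}
There are absolute constants $\tau_0\ge1$ and $c_0\in(0,1/2]$ with the following property. Let $\tau\ge\tau_0$, $t\ge1$ and $r>0$ satisfy
\begin{equation}\label{fixed}
\eps:=\tau\sqrt{p/n}\le c_0,\qquad \tau\big(\omega(r)+\sqrt t\,(r+r^2)\big)\le c_0\sqrt n\,r^2 .
\end{equation}
With probability at least $1-Ke^{-c\tau p}-Ke^{-t}$, every $\hat C\in\cC_T$ with $J(\hat C)\le\min_{\cC_T}J+\eps/n$ is positive definite and satisfies
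\begin{align}
\|\cE\|_F^2\le D(\hat C_w)&\le r^2,\label{rate}\\
\|\cE-\Delta_*\|_F^2&\le K(\eps+\nu^2)\,r^2\qquad\text{whenever }\nu\le c_0 .\label{expansion}
\end{align}
\end{theorem}

By \eqref{near} the theorem applies to the estimator \eqref{choice}, which is then unique by Theorem \ref{tight}(b). The theorem and its two corollaries are proved in the Appendix.

\begin{corollary}\label{crb}
Consider any sequence of problems with linear structures and $p/n\to0$. The dimensions $p$ and $k$, the structure and $\Sigma$ may all vary. The estimator \eqref{choice} attains the CRB, and more precisely
\[
\|\cE-P_LG/\alpha\|_F^2=O_P\Big(\sqrt{\frac pn}\cdot\frac kn\Big).
\]
\end{corollary}

\begin{corollary}\label{limit}
Fix $p$, $\Sigma$ and any closed convex structure. Let $\Pi$ be the projection onto the tangent cone of $\cW$ at $I$. As $n\to\infty$, the estimator \eqref{choice} satisfies
\[
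\sqrt n\,\cE\ \xrightarrow{\ d\ }\ \sqrt{2/\alpha}\;\Pi(\Gamma).
\]
The same holds if $\cC_T$ is replaced by the original feasible set $\cS_1$.
\end{corollary}

The limit has the form familiar from constrained maximum likelihood \cite{geyer}. For a linear structure it is centered normal, with the single sample CRB as its covariance. Thus the original program of \cite{sw1}, with a suitable data-dependent norm, is asymptotically efficient. This answers the question of \cite{sw2} in the real case.

The condition $p/n\to0$ in Corollary \ref{crb} cannot be weakened to $n\ge Kp$, whatever the norm. Without structure COCA is Tyler's estimator. If $p/n\to y\in(0,1)$, the spectrum of $T_w$ converges to the Mar\v cenko--Pastur law \cite{zcs}. So $\|\cE\|_F^2/p$ is asymptotically at least the variance of $\log\lambda$ under this law. The law has mean one, central moments $y$, $y^2$, $2y^2+y^3$ of orders two to four, and support within $3\sqrt y$ of one. Expanding the logarithm shows that the variance is $y+\frac7{12}y^2+O(y^{5/2})$. For every small $y$ this exceeds the limit $y$ of the normalized bound $2k/(\alpha np)$.

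\section{Examples}
The bounds below hold for all radial distributions, and their constants do not depend on $\Sigma$.

\subsection{Toeplitz shape matrix}
Here $k=p-1$, and the CRB has trace $2(p-1)/(\alpha n)$. COCA attains it as soon as $p/n\to0$. In particular, it is then consistent in the Riemannian distance. The bound attained by Tyler's estimator is larger by the factor $(p+2)/2$.

\subsection{Banded shape matrix}
With $b$ nonzero off-diagonals on each side, $k=(b+1)(p-b/2)-1$. The same condition $p/n\to0$ gives efficiency for every bandwidth. This includes the range in which the number of parameters exceeds the number of samples.

\subsection{Inequality constraints}
Nonnegativity, $\ell_1$ and nuclear norm constraints act through the tangent cone. Let $w=\E\|\Pi(\Gamma)\|_F$ be the Gaussian width of its intersection with the unit ball. By \eqref{Dfacts}, $\omega(r)\le w(r+r^2)$. So if $\eps\le c_0$, the bound \eqref{rate} holds with $r=2\tau(w+\sqrt t)/(c_0\sqrt n)$, provided that this number is at most one.

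\section{Discussion}
The gap between GMM and COCA is a property of the norm. It vanishes for every convex structure once the norm contains the Tyler-weighted trace with enough weight, and no smooth norm achieves this. The trace term alone is also enough for statistical efficiency.

The results have limits. Exactness refers to the GMM program with the norm \eqref{norm}; we do not claim to maximize the constrained likelihood. Efficiency is proved in probability, not as convergence of the mean squared error, and only for small $\kappa$, although tightness holds for all $\kappa\le1$. Finally, the construction needs $n>p$. By Theorem \ref{converse}(c), a tightness result for $n<p$ would have to restrict the class of structures.

\appendix
\section{Proofs of Theorem \ref{finite} and Its Corollaries}
The function $J$ and the set $\cC_T$ are affine equivariant and do not depend on the radii. We therefore take $\Sigma=I$ and $x_i=u_i$. Scale $T$ so that $W=T^{-1}$ has trace $p$, and write
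\[
a_i=u_i^TWu_i,\qquad \M[\xi_i]=\frac pn\sum_{i=1}^n\xi_i .
\]
Thus $\M[u_iu_i^T]=I+G$. The constants $K$, and those implicit in $O(\cdot)$ in Sections A.1--A.3, do not depend on $c_0$ or $\tau_0$. We take $c_0$ small enough and $\tau_0$ large enough.

\subsection{Probabilistic estimates}
We use three known results.
\begin{itemize}
\item[(F1)] \cite[Theorem 4.6.1]{vershynin} For $m\ge1$ and $s\ge0$, with probability at least $1-2e^{-s}$,
\[
\Big\|p\sum_{i\le m}u_iu_i^T-mI\Big\|_2\le K\big(\sqrt{m(p+s)}+p+s\big).
\]
\item[(F2)] \cite[Theorem 1.1]{lr} If $\eta\le c$ and $n\ge Kp/\eta^2$, then Tyler's estimator with trace $p$ satisfies $\|T^{-1}-I\|_2\le\eta$ with probability at least $1-e^{-c\eta^2n}$.
\item[(F3)] \cite[Theorem 1 and Remark 2]{alpt} Let $Y_1,\dots,Y_n\in\mathbb R^m$ be independent, with $|Y_i|\le\sqrt m$ and $\|\ip{Y_i}z\|_{\psi_1}\le K$ for all unit $z$. With probability at least $1-2e^{-c\sqrt m}$,
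\[
\sup_{|z|=1}\Big|\frac1n\sum_i\big(\ip{Y_i}z^2-\E\ip{Y_i}z^2\big)\Big|\le K\big(\sqrt{m/n}+m/n\big).
\]
\end{itemize}
Property (E2) below is a two-sided form of the quantum expansion used in \cite{fm}.

\begin{lemma}\label{event}
With probability at least $1-Ke^{-c\tau p}$, the following hold.
\begin{itemize}
\item[(E1)] $\|G\|_2\le\eps$ and $\|W-I\|_2\le\eps$.
\item[(E2)] $\big|\M[(u_i^TXu_i)^2]-(1-\alpha)\|X\|_F^2\big|\le K\eps\|X\|_F^2$ for all traceless symmetric $X$.
\item[(E3)] $\|\M[y_iu_iu_i^T]\|_2\le K\eps$ for all $y\in[0,1]^n$ with $\sum_iy_i\le800\eps^2n$.
\end{itemize}
\end{lemma}

\begin{proof}
For (E1), use (F1) with $m=n$ and $s=\tau p$. Then use (F2) with $\eta=\eps/4$ and rescale $T^{-1}$ to have trace $p$.

For (E2), regard $Y_i=p\,(u_iu_i^T)^\circ$ as vectors of $\mathbb R^m$, $m=\lceil\tau^2p^2\rceil$, by adding zero coordinates. Then $|Y_i|\le p\le\sqrt m$. Let $X$ be traceless with $\|X\|_F=1$, and let $g$ be standard Gaussian in $\mathbb R^p$. The length and direction of $g$ are independent, and $\E|g|^{2q}\ge p^q$ for $q\ge1$. Hence
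\[
\E|p\,u_i^TXu_i|^q\le\E|g^TXg|^q\le(Kq)^q,
\]
which is the required $\psi_1$ bound. Apply (F3) and \eqref{var}, and divide by $p$. The mean becomes $2\alpha/p=1-\alpha$, and the deviation is at most $K(\tau/\sqrt n+\tau^2p/n)\le K\eps$.

For (E3), put $m=\lceil800\eps^2n\rceil$, so that $\tau p\le m\le n$. Apply (F1) with $s=2m\log(en/m)$ to each of the at most $(en/m)^m$ index sets of size $m$. Outside an event of probability $2e^{-m}$, the norm in (E3) is at most $K(m/n)\log(en/m)\le K\eps$ whenever $y$ is the indicator of a set of size at most $m$. Every admissible $y$ is a convex combination of such indicators.
\end{proof}

\begin{lemma}\label{invariant}
Let $Z$ be a random symmetric matrix whose law is invariant under orthogonal conjugation. Let $\mathcal T$ be a fixed compact set of traceless symmetric matrices that contains $0$. With probability at least $1-2e^{-t}$,
\[
\sup_{\Delta\in\mathcal T}|\ip Z\Delta|\le\frac{K\|Z\|_2}{\sqrt p}\Big(\E\sup_{\Delta\in\mathcal T}\ip\Gamma\Delta+\sqrt t\,\sup_{\Delta\in\mathcal T}\|\Delta\|_F\Big).
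\]
\end{lemma}

\begin{proof}
Replace $Z$ by $UZU^T$, where $U$ is independent and uniform on $SO(p)$, and condition on $Z$. For traceless $\Delta$, the function $U\mapsto\ip{UZU^T}\Delta$ has mean zero. It is $2\|Z\|_2\|\Delta\|_F$-Lipschitz in the Frobenius metric. By concentration on $SO(p)$ \cite[Theorem 5.2.7]{vershynin}, its sub-Gaussian norm is at most $K\|Z\|_2\|\Delta\|_F/\sqrt p$. By linearity, the same bound controls the increments of the process indexed by $\mathcal T$. The claim is now the tail form of Talagrand's comparison inequality \cite[Theorems 8.5.5 and 8.6.1]{vershynin}.
\end{proof}

\subsection{Curvature of the objective}
The nonlinear part of $J$ is the convex function
\[
B(C)=\M\big[a_i\big(u_i^TCu_i-h_{u_i}(C)\big)\big].
\]
The next lemma approximates it on a set that may contain very ill-conditioned matrices. This is why we need no spectral norm control of $\hat C$.

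\begin{lemma}\label{curv}
Assume (E1)--(E3). If $\Tr C=p$ and $D(C)\le400\eps^2p$, then
\[
|B(C)-\alpha D(C)|\le K\eps D(C).
\]
In particular $B(C)\ge D(C)/3$.
\end{lemma}

\begin{proof}
Write $D=D(C)$, $X=C^{-1}-I$, $\xi_i=u_i^TXu_i$ and $g_i=u_i^T\phi(C)u_i$. Then $\Tr X=D$, $\phi(C)=X^2(I+X)^{-1}$, and
\begin{equation}\label{gap}
0\le u_i^TCu_i-h_{u_i}(C)=g_i-\phi(1+\xi_i).
\end{equation}
By (E1), $|a_i-1|\le\eps$ and $|\M[g_i]-D|\le\eps D$. So it suffices to prove
\begin{equation}\label{goal}
\M[\phi(1+\xi_i)]=(1-\alpha)D+O(\eps D).
\end{equation}

\emph{Case 1: $\eps\sqrt p\le1/80$.} By \eqref{Dfacts}, $\sigma:=\|X\|_F\le25\eps\sqrt p<1/3$. Hence $\sigma^2=(1+O(\sigma))D$ and $\phi(1+\xi_i)=(1+O(\sigma))\xi_i^2$. Since $\xi_i=u_i^TX^\circ u_i+D/p$,
\[
\M[\xi_i^2]=\M[(u_i^TX^\circ u_i)^2]+\frac{2D}p\ip G{X^\circ}+\frac{D^2}p .
\]
We have $|\ip G{X^\circ}|\le\eps\sqrt p$, $D^2/p\le400\eps^2D$ and $\|X^\circ\|_F^2=\sigma^2-D^2/p$. So (E2) gives $\M[\xi_i^2]=(1-\alpha)\sigma^2+O(\eps D)$. Since $(1-\alpha)\sigma\le2\sigma/p\le K\eps$, this proves \eqref{goal}.

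\emph{Case 2: $\eps\sqrt p>1/80$.} Now $1-\alpha\le K\eps^2$, so we only need $\M[\phi(1+\xi_i)]\le K\eps D$. Split $X=X_1+X_2$ spectrally, where $X_1$ keeps the eigenvalues in $[-1/2,1]$. Then
\[
\|X_1\|_F^2\le2D,\qquad -2\phi(C)\preceq X_2\preceq2\phi(C),\qquad |\Tr X_1|\le3D .
\]
Put $s_i=u_i^TX_1u_i$ and $y_i=\min(1,g_i)$. We claim that
\[
\phi(1+\xi_i)\le8s_i^2+32g_iy_i .
\]
If $g_i\ge1/8$, this follows from \eqref{gap}. Otherwise $|\xi_i-s_i|\le2g_i<1/4$ and $s_i\ge-1/2$. Then $1+\xi_i\ge1/4$, and $\phi(1+\xi_i)\le4\xi_i^2\le8s_i^2+32g_i^2$.

By (E2),
\[
\M[s_i^2]\le2\M[(u_i^TX_1^\circ u_i)^2]+18D^2/p\le K\eps D.
\]
Also $\sum_iy_i\le\frac np\M[g_i]\le800\eps^2n$. So (E3) gives $\M[g_iy_i]=\ip{\phi(C)}{\M[y_iu_iu_i^T]}\le K\eps D$. This proves \eqref{goal}. The last assertion of the lemma holds because $\alpha\ge1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{finite}}
We work on the event of Lemma \ref{event}.

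\emph{Step 1: the linear part.} Let $A=\M[a_iu_iu_i^T]$, $\mu=\Tr A/p$ and $Z=A-\mu W$. Then $Z$ is traceless, and
\begin{equation}\label{JF}
J(C)=(1-\mu)\ip WC+F(C),\qquad F(C)=B(C)-\ip Z{C-I}.
\end{equation}
The function $F$ is convex and homogeneous, and $F(I)=0$. Tyler's equation reads $W^{-1}=\M[a_i^{-1}u_iu_i^T]$. It gives the identity
\[
A-W-2G=\M[\phi(a_i)u_iu_i^T]-\phi(W).
\]
By (E1) the right side has spectral norm at most $K\eps^2$. Taking traces bounds $\mu-1$, and we obtain
\begin{equation}\label{Z}
|\mu-1|\le K\eps^2,\qquad \|Z-2G\|_2\le K\eps^2,\qquad \|Z\|_2\le3\eps .
\end{equation}

The laws of $G$ and $Z-2G$ are invariant under orthogonal conjugation. Apply Lemma \ref{invariant} to both, with $\mathcal T=\{C-I:C\in\cW,\ D(C)\le r^2\}$. This set has radius at most $r+r^2$ by \eqref{Dfacts}. Since $\eps/\sqrt p=\tau/\sqrt n$, condition \eqref{fixed} shows that, outside a further event of probability $4e^{-t}$,
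\begin{equation}\label{noise}
|\ip G{C-I}|\le\frac{r^2}{100},\qquad |\ip{Z-2G}{C-I}|\le\frac{\eps r^2}{100}
\qquad\text{for all }C\in\cW\text{ with }D(C)\le r^2 .
\end{equation}
The rest of the proof is deterministic. Note that \eqref{fixed} implies $r^2\ge1/n$.

\emph{Step 2: localization.} For $C\in\cW$ put $\ell(C)=\ip WC/p\in[1-\eps,1+\eps]$. The map $C\mapsto C/\ell(C)$ is a bijection from $\cW$ onto $\cC_T$, and
\[
J\big(C/\ell(C)\big)=(1-\mu)p+F(C)/\ell(C).
\]
The assumption on $\hat C$ therefore gives
\begin{equation}\label{basic}
F(\hat C_w)\le F(C)+3\eps|F(C)|+2\eps/n\qquad\text{for all }C\in\cW .
\end{equation}
In particular $F(\hat C_w)\le2\eps/n$. We claim that
\begin{equation}\label{crude}
C\in\cW,\quad F(C)\le70\eps^2p\quad\Longrightarrow\quad D(C)\le400\eps^2p .
\end{equation}
Otherwise the segment from $I$ to $C$ contains a point $C'$ with $D(C')=400\eps^2p$. By convexity, $F(C')\le70\eps^2p$. But Lemma \ref{curv}, \eqref{Z} and \eqref{Dfacts} give
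\[
F(C')\ge\tfrac13D(C')-3\eps\sqrt{pD(C')}=\big(\tfrac{400}3-60\big)\eps^2p>70\eps^2p .
\]
This proves \eqref{crude}. As $2\eps/n\le70\eps^2p$, we get $D(\hat C_w)\le400\eps^2p$, and so $\hat C\succ0$.

If $D(\hat C_w)>r^2$, choose $C'$ on the segment from $I$ to $\hat C_w$ with $D(C')=r^2$. Convexity gives $F(C')\le2\eps/n\le2\eps r^2$. Lemma \ref{curv} and \eqref{noise} give $F(C')\ge r^2/3-3r^2/100$, a contradiction. Together with \eqref{Dfacts}, this proves \eqref{rate}.

\emph{Step 3: the comparison point.} Assume $\nu\le c_0$, and let $C_*=I+\Delta_*\in\cW$. The projection satisfies
\begin{equation}\label{vi}
\ip{\alpha\Delta_*-G}{C-C_*}\ge0\qquad\text{for all }C\in\cW .
\end{equation}
Taking $C=I$ gives $\|\Delta_*\|_F^2\le2\ip G{\Delta_*}$. Hence $\|\Delta_*\|_F\le2\|G\|_F\le2\eps\sqrt p$, and $D(C_*)\le2\|\Delta_*\|_F^2\le8\eps^2p$.

We also have $D(C_*)\le r^2$. Otherwise $D(I+s\Delta_*)=r^2$ for some $s\in(0,1)$, and \eqref{noise} yields
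\[
r^2\le2s^2\|\Delta_*\|_F^2\le4\ip G{s\Delta_*}\le r^2/25 .
\]
So \eqref{noise} applies to $C_*$, and $\|\Delta_*\|_F\le r$.

Define $\Lambda(C)=\alpha D(C)-2\ip G{C-I}$. By Lemma \ref{curv} and \eqref{noise}, $|F-\Lambda|\le K\eps r^2$ at both $\hat C_w$ and $C_*$, and $|F(C_*)|\le Kr^2$. Then \eqref{basic} gives
\begin{equation}\label{upper}
\Lambda(\hat C_w)-\Lambda(C_*)\le K\eps r^2 .
\end{equation}

\emph{Step 4: from values to matrices.} Let $(\lambda_j,e_j)$ and $(b_l,e_l')$ be orthonormal eigensystems of $\hat C_w$ and $C_*$. Put
\[
\delta_l=b_l-1,\qquad z_{jl}=\lambda_j/b_l,\qquad \pi_{jl}=(e_j^Te_l')^2 .
\]
The matrix $(\pi_{jl})$ is doubly stochastic. By \eqref{vi},
\[
\Lambda(\hat C_w)-\Lambda(C_*)\ge\alpha\sum_{j,l}\pi_{jl}\big[\phi(\lambda_j)-\phi(b_l)-2\delta_l(\lambda_j-b_l)\big].
\]
The bracket equals
\[
\phi(z_{jl})/b_l+(1-b_l^{-2}-2\delta_l)\,b_l\,(z_{jl}-1).
\]
We have $|\delta_l|\le\nu\le c_0$, $|1-b_l^{-2}-2\delta_l|\le K\delta_l^2$ and $|z-1|\le\sqrt{\phi(z)}+\phi(z)$. So the bracket is at least $\phi(z_{jl})/2-K\delta_l^4$. Since $\sum_l\delta_l^4\le\nu^2r^2$, the bound \eqref{upper} implies
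\[
\|\log\hat C_w-\log C_*\|_F^2=\sum_{j,l}\pi_{jl}\log^2z_{jl}\le\sum_{j,l}\pi_{jl}\,\phi(z_{jl})\le K(\eps+\nu^2)r^2 .
\]
Finally, $\|\log C_*-\Delta_*\|_F\le\nu\|\Delta_*\|_F\le\nu r$. Taking traceless parts proves \eqref{expansion}. \qed

\subsection{Proof of Corollary \ref{crb}}
Let $C\in\cW$ with $D(C)\le r^2$. Split $C-I=\Delta_1+\Delta_2$ spectrally, where $\Delta_1$ keeps the eigenvalues that are at most one. Then $\|\Delta_1\|_F\le\sqrt2\,r$ and $\|\Delta_2\|_1\le2r^2$. Since $C-I\in L$,
\[
\ip\Gamma{C-I}=\ip{P_L\Gamma}{C-I}\le\sqrt2\,r\,\|P_L\Gamma\|_F+2r^2\|P_L\Gamma\|_2 .
\]
As $P_L\Gamma=\E[\Gamma\mid P_L\Gamma]$, Jensen's inequality gives $\E\|P_L\Gamma\|_2\le\E\|\Gamma\|_2\le K\sqrt p$. Therefore
\begin{equation}\label{width}
\omega(r)\le\sqrt{2k}\,r+K\sqrt p\,r^2 .
\end{equation}
Fix $\tau$ and $t$. Once $p/n$ is small enough, \eqref{fixed} holds with $r=2\tau(\sqrt{2k}+\sqrt t)/(c_0\sqrt n)$.

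Next apply Lemma \ref{invariant} to $G$ and $\mathcal T=\{P_L(yy^T):|y|\le1\}$. This set has radius at most one and Gaussian width at most $\E\|P_L\Gamma\|_2$. On (E1), outside an event of probability $2e^{-t}$, we get $\|P_LG\|_2\le K\eps\sqrt t$. For small $p/n$ this gives $I+P_LG/\alpha\succ0$. Hence $\Delta_*=P_LG/\alpha$, $\nu\le c_0$ and $\nu^2\le\eps$.

By \eqref{expansion}, $\|\cE-P_LG/\alpha\|_F^2$ is then at most $\sqrt{p/n}\,k/n$ times a constant that depends only on $\tau$ and $t$. The exceptional probability tends to zero as $\tau,t\to\infty$, uniformly over the problems. \qed

\subsection{Proof of Corollary \ref{limit}}
Here constants may depend on $p$ and $\Sigma$. The bound \eqref{width}, with $L$ the space of all traceless matrices, holds for every structure. So for fixed $\tau,t$ we may take $r^2=O(1/n)$. Also $\nu\le2\|G\|_F=O_P(n^{-1/2})$. Theorem \ref{finite} gives $\sqrt n(\cE-\Delta_*)\to0$ in probability.

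The matrix $\sqrt n\Delta_*$ is the projection of $\sqrt nG/\alpha$ onto $\sqrt n(\cW-I)$. These convex sets increase with $n$, and the closure of their union is the tangent cone. Their projections are $1$-Lipschitz and converge pointwise to $\Pi$, hence uniformly on compact sets. By \eqref{var} and the central limit theorem, $\sqrt nG/\alpha$ converges in law to $\sqrt{2/\alpha}\,\Gamma^\circ$. Since $\Pi(\Gamma^\circ)=\Pi(\Gamma)$, the first claim follows.

Now let $\hat C$ solve COCA over $\cS_1$. In whitened coordinates, $\cS_1=\{C/m(C):C\in\cW\}$, where $m(C)=\Tr(\Sigma C)$ with the original $\Sigma$. The function $m$ is linear, bounded above and away from zero on $\cW$, and $m(I)=1$. On (E1), Theorem \ref{tight} and $\kappa\le n^{-2}$ give
\begin{equation}\label{orig}
J(\hat C_w)/m(\hat C_w)\le J(C)/m(C)+O(n^{-2})\qquad\text{for all }C\in\cW .
\end{equation}
By \eqref{Jpos}, \eqref{JF} and \eqref{Z}, $0\le J(I)=(1-\mu)p=O_P(1/n)$. Hence $F(\hat C_w)\le J(\hat C_w)=O_P(1/n)$. Applying \eqref{crude} with large $\tau$ gives $D(\hat C_w)=O_P(1/n)$.

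By \eqref{rate}, the same holds for a minimizer $C'$ of $J/\ell$ on $\cW$. So $m/\ell=1+O_P(n^{-1/2})$ at both $\hat C_w$ and $C'$. Moreover $0\le J(C')/\ell(C')\le J(I)=O_P(1/n)$. Taking $C=C'$ in \eqref{orig} yields
\[
J(\hat C_w)/\ell(\hat C_w)\le\min_{\cC_T}J+O_P(n^{-3/2}).
\]
For large $\tau$, the last term is below the tolerance $\eps/n=\tau\sqrt p\,n^{-3/2}$ with probability arbitrarily close to one. So Theorem \ref{finite} applies to the multiple of $\hat C$ that lies in $\cC_T$, and the same limit follows. \qed

\end{document}
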